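# Stability of Time-Varying Strongly Monotone Receding-Horizon Games with Sharp Rates in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receding-horizon game (RHG) without terminal ingredients follows its infinite-horizon equilibrium only up to an error that depends on the horizon $N$. We study this error for games with linear time-varying agent dynamics, compact convex coupling constraints and a uniformly bounded, strongly monotone stage pseudo-gradient. Local controllability along the equilibrium implies strict dissipativity, and together with finite-time reachability it implies practical asymptotic stability. No potential function, multiplier bound, Slater condition or invertibility is needed. If the controllability modulus is linear, the error is $O(N^{-1/6})$ in general and $O(N^{-1/4})$ for potential games, and linear-quadratic examples attain both orders. The error is exponentially small if the equilibrium stays uniformly inside the constraints and the pseudo-gradient is uniformly Lipschitz.

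## 1 Introduction

Households on a power grid and vehicles on a road share a resource while pursuing separate objectives. An RHG describes such agents by letting them compute a finite-horizon generalized Nash equilibrium (GNE), apply its first input and plan again (Hall et al., 2022). When prices and demands vary in time, the natural reference for the closed loop is an infinite-horizon GNE trajectory.

For time-invariant games, stability has been obtained from matrix inequalities for stable plants (Hall et al., 2026a), from terminal conditions (Benenati & Grammatico, 2026; Salizzoni et al., 2026) and from filters that modify the equilibrium input (Tatarenko & Bemporad, 2026). Hall et al. (2026b,c) develop dissipativity and turnpike arguments around a steady-state GNE. Monotonicity is also a known source of open-loop turnpike estimates in differential games (Cardaliaguet et al., 2012; Cohen & Zitridis, 2026).

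For a single decision maker with time-varying data, Grüne & Pirkelmann (2020) prove practical asymptotic stability of economic model predictive control from dissipativity, turnpike and continuity assumptions; see also Grüne et al. (2018). Exponential estimates are available when sensitivities decay exponentially (Shin & Zavala, 2021; Lin et al., 2021, 2022), a property that active constraints can destroy.

The closest work is Erdin et al. (2026), who treat time-varying quadratic *potential* games (PGs). They prove strict dissipativity assuming invertible state matrices, affine state constraints, non-degenerate and bounded multipliers, and a Slater-like condition. Adding cheap reachability and local controllability, they deduce practical asymptotic stability, with no rate in $N$.

This paper strengthens these results in three ways, for games whose stage pseudo-gradient is bounded and strongly monotone in state and input.

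1. We give a necessary and sufficient condition for strict dissipativity with bounded storage, and show that local controllability implies it (Theorem 1).
2. Under local controllability and reachability, we prove practical asymptotic stability without a potential function (Theorem 2). In particular, the optimality and Slater-like conditions can be deleted from the stability result of Erdin et al. (2026).
3. For a linear controllability modulus, the worst-case error is of exact order $N^{-1/6}$ in general and $N^{-1/4}$ for PGs (Theorems 2 and 3). Thus a potential is unnecessary for stability, but it improves the rate.

Section 2 states the problem and Section 3 introduces the class of games. Section 4 contains the stability analysis, Section 5 the lower bounds and Section 6 the conclusion.

## 2 Problem Statement and Preliminaries

Each agent $v\in\{1,\dots,M\}$ has the dynamics

$$x^v_{t+1}=A^v_tx^v_t+B^v_tu^v_t+c^v_t,\qquad t\in\mathbb N=\{0,1,\dots\}.\tag{1}$$

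We stack all states and inputs into $z_t=(x_t,u_t)$ and write (1) as $x_{t+1}=f_t(z_t)$. Norms are Euclidean. The coupling constraints are given by compact convex sets $X_t$ and

$$Z_t\subseteq\{(x,u)\mid x\in X_t,\ f_t(x,u)\in X_{t+1}\}.$$

A *trajectory on $[s,T)$ from $x_s$ to $x_T$* is a sequence $z_k\in Z_k$, $s\le k<T$, that obeys (1). Trajectories are thus always admissible.

Agent $v$ minimizes the sum of its stage costs $\ell^v_t(z)$, which are continuously differentiable and convex in $(x^v,u^v)$. The *stage pseudo-gradient* $F_t(z)$ collects the gradients $\nabla_{(x^v,u^v)}\ell^v_t(z)$, ordered as the entries of $z$. Like Erdin et al. (2026), we work with variational equilibria.

**Definition 1 (Variational equilibrium).** A trajectory $z$ on $[s,T)$ is a *v-GNE* if

$$\sum_{k=s}^{T-1}\langle F_k(z_k),y_k-z_k\rangle\ge0\tag{2}$$

for all trajectories $y$ on $[s,T)$ with the same initial state. A trajectory $z^*$ on $[0,\infty)$ is an *infinite-horizon v-GNE* if

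$$\sum_{k=s}^{T-1}\langle F_k(z^*_k),y_k-z^*_k\rangle\ge0\tag{3}$$

for all $s<T$ and all trajectories $y$ on $[s,T)$ from $x^*_s$ to $x^*_T$.

Restricting (2) to unilateral deviations shows that a v-GNE is a GNE. Every tail of a v-GNE is again a v-GNE. Throughout, an infinite-horizon v-GNE $z^*$ is given. We do not assume that it is unique.

At time $t$, the RHG computes the v-GNE on $[t,t+N)$ from $x_t$. We call it the *plan* and denote its stage at absolute time $k$ by $z_{k|t}$. The closed loop is $z_t=z_{t|t}$, $x_{t+1}=f_t(z_t)$.

## 3 Monotone and Potential Games

**Assumption 1 (Strong monotonicity).** There are $\mu,G>0$ such that, for all $t$ and all $z,z'\in Z_t$,

$$\langle F_t(z)-F_t(z'),z-z'\rangle\ge\mu\|z-z'\|^2,\qquad\|F_t(z)\|\le G.$$

It follows that $\operatorname{diam}Z_t\le D:=2G/\mu$. Moreover, (2) has exactly one solution whenever a trajectory from the initial state exists, since it is a continuous, strongly monotone variational inequality on a compact convex set (Facchinei & Pang, 2003, Ch. 2).

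The game is a *PG* if $F_t=\nabla p_t$ for stage potentials $p_t$. The v-GNE from $x$ then minimizes $\sum_{k=s}^{T-1}p_k(z_k)$, and we denote the minimum by $V_{s,T}(x)$. Every overtaking optimal trajectory satisfies (3).

The games of Erdin et al. (2026) are PGs with uniformly bounded, uniformly positive definite quadratic data and $Z_t=\{z\in\mathbb X\times\mathbb U\mid f_t(z)\in\mathbb X\}$, where $\mathbb X,\mathbb U$ are compact and convex. They satisfy Assumption 1.

From now on we translate the coordinates so that $z^*=0$, and normalize $p_t(0)=0$. Then $f_t$ is linear, $\|z\|\le D$ on $Z_t$, and $\theta z$ is a trajectory whenever $z$ is one and $0\le\theta\le1$. With $g_t:=F_t(0)$ we have, on $Z_t$,

$$\langle F_t(z),z\rangle\ge\langle g_t,z\rangle+\mu\|z\|^2,\qquad \langle g_t,z\rangle+\tfrac\mu2\|z\|^2\le p_t(z)\le G\|z\|,\tag{4}$$

where the second statement concerns PGs.

## 4 Closed-Loop Stability Results

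We first establish dissipativity and a turnpike estimate. We then compare consecutive plans directly, which replaces the value function that a general game lacks.

As the supply rate $\psi_t$ we take either $\psi_t(z)=\langle F_t(z),z\rangle$ or, in a PG, the shifted potential $\psi_t=p_t$.

**Definition 2 (Strict dissipativity).** The game is *strictly dissipative* if there are $\alpha\in\mathcal K_\infty$ and uniformly bounded functions $\Lambda_t:X_t\to\mathbb R$ such that

$$\Lambda_{t+1}(f_t(z))-\Lambda_t(x)\le\psi_t(z)-\alpha(\|z\|)\quad\text{for all }t\text{ and }z=(x,u)\in Z_t.\tag{5}$$

**Assumption 2 (Local controllability).** There are an integer $\tau\ge1$, a number $\delta>0$ and $\gamma\in\mathcal K_\infty$ with the following property. For every $t$, any $x\in X_t$ and $x'\in X_{t+\tau}$ with $r:=\max\{\|x\|,\|x'\|\}\le\delta$ are joined by a trajectory on $[t,t+\tau)$ with $\sum_k\|z_k\|\le\gamma(r)$.

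This is the local controllability of Grüne et al. (2018) and Erdin et al. (2026), with connecting trajectories that respect the constraints. We impose it only on feasible endpoints, so $x_t^*$ may lie on the boundary of $X_t$.

**Lemma 1.** *Under Assumptions 1 and 2 there are a constant $C_0$ and a bounded nondecreasing function $\omega\ge0$, with $\omega(r)\to0$ as $r\to0$, such that every trajectory on $[i,j)$ has the following properties.*

1. *If $\|x_i\|,\|x_j\|\le\delta$, and $i\ge\tau$ or $x_i=0$, then $\sum_k\langle g_k,z_k\rangle\ge-G\gamma(\|x_i\|)-G\gamma(\|x_j\|)$.*
2. *In all cases, $\sum_k\langle g_k,z_k\rangle\ge-C_0$.*
3. *If $\|x_j\|\le\delta$, then $\sum_k\big(\langle g_k,z_k\rangle+\frac\mu4\|z_k\|^2\big)\ge-\omega(\|x_i\|)-2G\gamma(\|x_j\|)$.*

*Proof.* (1) Append a connection from $x_j$ to $0$. If $x_i\ne0$, also prepend one from $0$ to $x_i$. Then apply inequality (3).

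(2) Deleting at most $\tau$ initial stages and the last stage changes the sum by at most $(\tau+1)GD$. If anything remains, it starts at a time $\ge\tau$ and its endpoints have norm at most $D$. Scale it by $\theta=\min\{1,\delta/D\}$ and use part 1. This gives $C_0=(\tau+1)GD+2G\gamma(\delta)/\theta$.

(3) Let $\omega(r)$ be the supremum of $-\sum_k(\langle g_k,z_k\rangle+\frac\mu4\|z_k\|^2)$ over all trajectories, on any interval, from a state of norm at most $r$ to $0$. Then $0\le\omega\le C_0$. Appending a connection from $x_j$ to $0$ gives the asserted inequality, because $G+\mu D/4\le2G$.

Suppose that $\omega(r)$ does not tend to $0$. Then there are $c>0$ and a sequence of such trajectories whose initial states tend to $0$ and whose sums are at most $-c$. By part 1, all but finitely many start before time $\tau$, so we may assume that they share an initial time $i<\tau$. Extend them by zero. By part 2, they satisfy $\sum_k\|z_k\|^2\le4C_0/\mu$.

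Fix $r\in(0,\delta]$ with $2G\gamma(r)<c$. Each trajectory has $\|x_j\|\le r$ for some $\tau\le j\le\tau+4C_0/(\mu r^2)$. Along a subsequence, $j$ is constant and the restrictions to $[i,j)$ converge to a trajectory starting at $0$. Applying part 1 to this limit and to the tails from $j$ gives $\liminf\sum_k\langle g_k,z_k\rangle\ge-2G\gamma(r)>-c$, a contradiction. ∎

The next proof combines the available storage of Willems (1972) with the midpoint comparison familiar from optimal growth theory (cf. Gale, 1967).

**Theorem 1.** *Let Assumption 1 hold. For either supply rate, the game is strictly dissipative if and only if $\sum_k\psi_k(z_k)$ is bounded below uniformly over all finite trajectories. In that case (5) holds with $\alpha(r)=\mu r^2/4$. The condition is satisfied under Assumption 2.*

*Proof.* Necessity follows by summing (5). For sufficiency, let $S_t(x)$ be the supremum of $-\sum_k\psi_k(z_k)$ over the finite trajectories from $x$ at time $t$, including the empty one. Then $S_t$ is uniformly bounded and $S_{t+1}(f_t(z))-S_t(x)\le\psi_t(z)$.

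Both supply rates satisfy $2\psi_t(z/2)\le\psi_t(z)-\frac\mu4\|z\|^2$, by strong monotonicity and strong convexity respectively. Hence $\Lambda_t(x):=2S_t(x/2)$ satisfies (5). The last claim follows from (4) and Lemma 1.2. ∎

The storage function of Erdin et al. (2026) is bounded, so their hypotheses are another sufficient condition for this criterion. For stability we add reachability.

**Assumption 3 (Reachability).** There is an integer $\nu\ge1$ such that, for every $t$, each $x\in X_t$ is joined to $0$ by a trajectory on $[t,t+\nu)$.

This makes the RHG recursively feasible from every $x\in X_t$. For PGs it asks no more than the *cheap reachability* assumed by Erdin et al. (2026), namely that all $V_{t,T}(x)$ with $x\in X_t$ are bounded above by a common constant $E$.

**Proposition 1.** *Let Assumptions 1 and 2 hold. In a PG, Assumption 3 is equivalent to cheap reachability. In any game, if every $X_t$ contains the ball of radius $\delta$ about $x^*_t$, then $\gamma$ can be chosen linear.*

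*Proof.* Assumption 3 gives $E=\nu GD$. Conversely, by (4) and Lemma 1.2, optimal trajectories satisfy $\frac\mu2\sum_k\|z_k\|^2\le E+C_0$. They therefore enter the $\delta$-ball within a uniformly bounded time, and Assumption 2 then steers them to $0$.

For the second claim, connect $(\delta/r)x$ to $(\delta/r)x'$ and scale the trajectory by $r/\delta$. This gives the modulus $r\gamma(\delta)/\delta$. ∎

We will apply the following lemma both to plans and to the closed loop.

**Lemma 2.** *Let $e_s,\dots,e_{T-1}\ge0$ satisfy $\sum_ke_k^2\le\bar E$. Suppose that, for some $\varphi\in\mathcal K_\infty$ and $\zeta\ge0$,*

$$\sum_{k=i}^{j-1}e_k^2\le\varphi(e_i)+\varphi(e_j)+\zeta\tag{6}$$

*whenever $s+\tau\le i$, $i+2\tau\le j<T$ and $e_i,e_j\le\delta$. Put $E(m):=\sum_{k=s+m}^{T-m-1}e_k^2$, with empty sums equal to zero.*

1. *If $\zeta=0$, then $E(m)\le h(m)$ for a sequence $h$ that decreases strictly to $0$.*
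2. *If $\varphi(r)=cr$, then $E(m)\le C/(1+m)+2\zeta$.*
3. *If $\varphi(r)=cr^2$ and $\zeta=0$, then $E(m)\le C\vartheta^m$ with $\vartheta\in(0,1)$.*

*Here $h,C,\vartheta$ depend only on $\bar E,\tau,\delta,\varphi$.*

*Proof.* See Appendix A. ∎

We speak of the *interior case* if every $Z_t$ contains the ball of radius $\delta$ about $z^*_t$ and the $F_t$ have a common Lipschitz constant $L_F$ on the sets $Z_t$. Below, $C>0$ and $\vartheta\in(0,1)$ may change from line to line. They depend only on $\mu,G,\tau,\delta,\gamma,\nu$ and, in the interior case, on $L_F$.

**Lemma 3 (Turnpike property).** *Under Assumptions 1–3 there is a sequence $h$, decreasing strictly to $0$, such that every v-GNE on $[s,T)$ satisfies*

$$\sum_{k=s+m}^{T-m-1}\|z_k\|^2\le h(m)\qquad\text{for all }m\in\mathbb N.\tag{7}$$

*One can take $h(m)=C/(1+m)$ if $\gamma$ is linear, and $h(m)=C\vartheta^m$ in the interior case.*

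*Proof.* Test (2) with a trajectory that reaches $0$ in $\nu$ steps and stays there, truncated at $T$. By (4) and Lemma 1.2, $\mu\sum_k\|z_k\|^2\le\nu GD+C_0$.

Now let $s\le i$, $i+2\tau\le j<T$ and $\|x_i\|,\|x_j\|\le\delta$. Let $y$ agree with $z$ outside $[i,j)$. On $[i,j)$, let it go from $x_i$ to $0$, stay there, and go to $x_j$ in the last $\tau$ steps. Then (2) and (4) give

$$\sum_{k=i}^{j-1}\big(\langle g_k,z_k\rangle+\mu\|z_k\|^2\big)\le G\gamma(\|x_i\|)+G\gamma(\|x_j\|).\tag{8}$$

By Lemma 1.1, inequality (6) holds with $e_k=\|z_k\|$, $\varphi=2G\gamma/\mu$ and $\zeta=0$. Parts 1 and 2 of Lemma 2 give the first two claims.

In the interior case we may take $\gamma(r)=\Gamma r$ by Proposition 1. Small multiples of $z-y$ of either sign are trajectories from $0$ to $0$, so (3) gives $\sum_k\langle g_k,z_k-y_k\rangle=0$. With sums over $[i,j)$, (2) now yields

$$\mu\sum_k\|z_k\|^2\le\sum_k\langle F_k(z_k)-g_k,y_k\rangle\le L_F\Gamma(\|x_i\|+\|x_j\|)\Big(\sum_k\|z_k\|^2\Big)^{1/2}.$$

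Hence Lemma 2.3 applies with $c=2(L_F\Gamma/\mu)^2$. ∎

Next we splice two plans at a time when both are near the turnpike, a device used for optimal control by Grüne (2013). Set $n=\lfloor N/4\rfloor$ and

$$r_N=\Big(\frac{2h(n)}{\lfloor n/(\tau+1)\rfloor}\Big)^{1/2},\qquad\varepsilon_N=G\big(\gamma(r_N)+\tau r_N\big),\qquad d_N=\Big(\frac{2\varepsilon_N}\mu\Big)^{1/2}.\tag{9}$$

These quantities tend to $0$. If $\gamma$ is linear, then $\varepsilon_N\le C/N$. In the interior case, with $\gamma$ chosen linear, they decay exponentially.

Choose $N_0$ such that $n\ge2\tau$ and $r_N\le\delta$ for $N\ge N_0$. Choose also $\bar\omega\in\mathcal K_\infty$ with $\bar\omega(\delta)\ge D$ and $\bar\omega(r)^2\ge4(G\gamma(r)+\omega(r))/\mu$.

**Lemma 4 (Comparison of plans).** *Let Assumptions 1–3 hold and $N\ge N_0$. Let $z$ and $z'$ be v-GNEs from the same state on $[s,T)$ and $[s,T')$, where $T,T'\ge s+N-1$. Then:*

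1. *$\|z_k-z'_k\|\le d_N$ for $s\le k<s+n$;*
2. *$\|z_k\|\le\bar\omega(\|x_s\|)+2d_N$ for $s\le k<s+n$;*
3. *in a PG, $p_s(z'_s)+V_{s+1,T}(x'_{s+1})\le V_{s,T}(x_s)+2\varepsilon_N$.*

*Proof.* By (7), the sum of $\|z_k\|^2+\|z'_k\|^2$ over $[s+n,s+2n)$ is at most $2h(n)$. This interval therefore contains a block $\{j,\dots,j+\tau\}$ on which $\|z_k\|,\|z'_k\|\le r_N$.

Let $y$ follow $z'$ on $[s,j)$, connect $x'_j$ to $x_{j+\tau}$ by Assumption 2, and then follow $z$. Define $y'$ with the roles exchanged. The sums of $\|y_k-z_k\|$ and of $\|y'_k-z'_k\|$ over $[j,j+\tau)$ are each at most $\varepsilon_N/G$. Testing (2) for $z$ with $y$, and for $z'$ with $y'$, gives

$$\sum_{k=s}^{j-1}\langle F_k(z_k),z'_k-z_k\rangle\ge-\varepsilon_N,\qquad\sum_{k=s}^{j-1}\langle F_k(z'_k),z_k-z'_k\rangle\ge-\varepsilon_N.$$

Adding these yields $\mu\sum_{k=s}^{j-1}\|z_k-z'_k\|^2\le2\varepsilon_N$, which proves part 1.

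Part 2 is trivial if $\|x_s\|>\delta$. Otherwise it follows from (8) and Lemma 1.3, which give

$$\tfrac{3\mu}4\sum_{k=s}^{j-1}\|z_k\|^2\le G\gamma(\|x_s\|)+\omega(\|x_s\|)+3\varepsilon_N.$$

In a PG, $p_k$ is $G$-Lipschitz on $Z_k$. Optimality of $z'$ against $y'$ gives $\sum_{k<j}p_k(z'_k)\le\sum_{k<j}p_k(z_k)+\varepsilon_N$. Hence $y$ costs at most $V_{s,T}(x_s)+2\varepsilon_N$. Its first stage is $z'_s$, and part 3 follows. ∎

We can now state the stability theorem, with $z^*$ written out.

**Theorem 2.** *Let Assumptions 1–3 hold. There are $N_0$, $\beta\in\mathcal{KL}$ and $\rho(N)\to0$ such that, for all $N\ge N_0$, $t\ge t_0\ge0$ and $x_{t_0}\in X_{t_0}$, the closed loop satisfies*

$$\|z_t-z^*_t\|\le\beta\big(\|x_{t_0}-x^*_{t_0}\|,\,t-t_0\big)+\rho(N).\tag{10}$$

*The following choices are possible.*

- *(a) If $\gamma$ is linear, $\rho(N)=CN^{-1/6}$ and $\beta(r,k)\le C(1+k)^{-1/2}$.*
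- *(b) If $\gamma$ is linear and the game is a PG, $\rho(N)=CN^{-1/4}$ and $\beta(r,k)\le C(1+k)^{-1/2}$.*
- *(c) In the interior case, $\rho(N)=C\vartheta^N$ and $\beta(r,k)\le C\vartheta^k$.*

*The constants $N_0,C,\vartheta$ depend only on the quantities in Assumptions 1–3 and, in (c), on $L_F$.*

*Proof.* Put $r=\|x_{t_0}\|$ and $k=t-t_0$. It suffices to prove

$$\|z_t\|\le\min\{\bar\omega(r),\sqrt{h(k)}\}+\rho(N).\tag{11}$$

Indeed, the harmonic mean of $\bar\omega(r)$ and $\sqrt{h(k)}$ is a $\mathcal{KL}$ function that lies between their minimum and $2\sqrt{h(k)}$.

*General games.* The tail of the plan made at time $i$ and the plan made at time $i+1$ are v-GNEs from $x_{i+1}$, of lengths $N-1$ and $N$. Applying Lemma 4.1 repeatedly gives

$$\|z_t-z_{t|t-K}\|\le Kd_N\qquad\text{for }0\le K\le\min\{k,n-1\}.\tag{12}$$

Moreover, $\|z_{t|t-K}\|\le\sqrt{h(K)}$ by (7).

Choose integers $K_N<n$ with $K_N\to\infty$ and $K_Nd_N\to0$. If $k\le K_N$, use (12) with $K=k$, together with Lemma 4.2. Otherwise use $K=K_N$. In both cases (11) holds with

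$$\rho(N)=\sqrt{h(K_N)}+(K_N+2)d_N.$$

For (a), take $K_N=\min\{n-1,\lfloor N^{1/3}\rfloor\}$ and recall that $d_N\le CN^{-1/2}$. For (c), take $K_N=n-1$.

*Potential games.* Let $t_0\le i<j$ and $T\ge j+N$. Summing Lemma 4.3 along the closed loop gives

$$\sum_{l=i}^{j-1}p_l(z_l)\le V_{i,T}(x_i)-V_{j,T}(x_j)+2(j-i)\varepsilon_N.\tag{13}$$

The difference of the two values is always at most $\nu GD+C_0$. If $j-i\ge2\tau$ and $\|x_i\|,\|x_j\|\le\delta$, it is at most $G\gamma(\|x_i\|)+G\gamma(\|x_j\|)$, as one sees by passing from $x_i$ through $0$ to $x_j$.

Let $K=\lceil\sqrt N\rceil$ and consider any window of at most $3K$ closed-loop stages. By (4), (13) and Lemma 1, the hypotheses of Lemma 2 hold there with $\bar E=C$, $\varphi=4G\gamma/\mu$ and $\zeta=CN^{-1/2}$. Thus

$$E(m)\le\frac C{1+m}+CN^{-1/2}.\tag{14}$$

Taking the window $[t-m,t+m]$ with $m=\min\{k,K\}$, we obtain

$$\|z_t\|\le C(1+k)^{-1/2}+CN^{-1/4}.$$

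It remains to show $\|z_t\|\le\bar\omega(r)+CN^{-1/4}$. This is clear if $k\ge K$ or $r>\delta$. Otherwise apply (14) to $[t_0,t_0+3K)$ with $m=K$. It yields $j\in[t_0+K,t_0+2K)$ with $\|x_j\|\le CN^{-1/2}$. After increasing $N_0$, we have $\|x_j\|\le\delta$ and $K\ge2\tau$. Then (4), (13) and Lemma 1.3 give

$$\tfrac\mu4\sum_{l=t_0}^{j-1}\|z_l\|^2\le G\gamma(r)+\omega(r)+CN^{-1/2}.$$

Since $t<j$, the required bound follows. This proves (11) in case (b), with a larger constant in $h$. ∎

**Remark 1.** Estimate (10) implies $\mathbb P$-practical asymptotic stability. Let $\mathbb P_t$ consist of the states at time $t$ of those closed loops that have been within $2\rho(N)$ of $x^*$ at some time up to $t$. These sets are forward invariant, and their radius is at most $\beta(2\rho(N),0)+\rho(N)\to0$. Outside them, (10) gives $\|x_t-x_t^*\|\le2\beta(\|x_{t_0}-x_{t_0}^*\|,t-t_0)$.

## 5 Worst-Case Study

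Whatever $\beta$ is used, the radius in (10) is at least

$$\rho^*(N):=\limsup_{k\to\infty}\ \sup_{t_0\in\mathbb N,\ x_{t_0}\in X_{t_0}}\|x_{t_0+k}-x^*_{t_0+k}\|.$$

**Theorem 3.** *The following games exist. All have quadratic costs and satisfy Assumptions 1–3 with linear $\gamma$.*

- *(a) A PG with uniformly bounded data, an invertible state matrix and constant box constraints, for which $\rho^*(N)\ge\frac14N^{-1/4}$ for all $N\ge25$.*
- *(b) A three-agent game for which $\rho^*(N)\ge cN^{-1/6}$ for all $N\ge25$, with $c>0$. Its cost matrices are not bounded in time.*
- *(c) For each $\alpha>1/6$, a family of games indexed by large $N$, the $N$-th of which has $\rho^*(N)\ge cN^{-\alpha}$, with $c>0$. The number of agents grows with $N$. The constants in Assumptions 1–3, the bounds on the system matrices and the Lipschitz bound on $F_t$ are independent of $N$ and $t$.*

All three constructions use an agent who always plans to dispose of a stock in the *next* step, and so never does.

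### 5.1 A potential game

Partition time into consecutive blocks, one for each pair of integers $(N,\ell)$ with $\ell\ge N\ge25$. A block has the form $[t_0,S+N)$ with $S=t_0+\ell$. Within it, put $\eta=N^{-1/2}$ and $\bar w=\eta/2$, and let $\chi_t$ be the indicator of $t=S$.

A single agent has the state $(w,q,o)\in[-1,1]^3$ and the inputs $a\in[0,1]$, $b\in[-1,1]$ and $e^\pm\in[0,1]^3$. With $e=e^+-e^-$, its dynamics and stage cost are

$$w_+=w-a-\sqrt\eta\,\chi_tb+e_1,\qquad q_+=q+(-1)^{t+N}\eta a+e_2,\qquad o_+=\tfrac12o+\chi_tb+e_3,$$

$$p_t(z)=\tfrac12\|z\|^2+a+3\cdot\mathbf 1^\top(e^++e^-)+(-1)^{t+1}q_+-(-1)^tq.$$

The last two terms telescope. Hence $z^*=0$ satisfies (3), whereas a plan ending at $T$ sees the terminal cost $(-1)^Tq_T$. Assumption 1 holds with $\mu=1$. The inputs $e^\pm$ give Assumptions 2 and 3 with $\tau=\nu=1$, $\delta=1/2$ and $\gamma(r)=3r$.

**Lemma 5.** *Let $t_0\le t\le S$, and let $\chi$ be as above or identically zero. The plan of length $N$ from $(\bar w,0,0)$ at time $t$ has $a_t=0$, $e^\pm\equiv0$, and $b_k=0$ whenever $\chi_k=0$. Its stock $w_k$ is nonnegative and nonincreasing. Moreover:*

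1. *if $t=S$ and $\chi_S=1$, then $b_S\ge\sqrt\eta/4$;*
2. *if $\chi\equiv0$, then $w_{t+2}\le\bar w/2$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 3(a).* Started from $(\bar w,0,0)$ at time $t_0$, the closed loop stays there until time $S$. It then has $o_{S+1}=b_S\ge N^{-1/4}/4$. The waiting time $\ell$ is arbitrarily large. ∎

This example also meets the additional conditions of Erdin et al. (2026). The state constraints are inactive at $z^*$, the costate $(0,(-1)^{t+1},0)$ is bounded with cost multiplier $1$, and some strictly feasible input steers $0$ to $0$. Those conditions therefore cannot improve the exponent $1/4$.

### 5.2 A game with three agents

In the remaining constructions, agent 1 is the agent above with $\chi\equiv0$, started from $(\bar w,0,0)$ at time $t_0$. Its cost and constraints do not involve the other agents, so Lemma 5 describes its part of every plan up to time $S$.

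*Proof of Theorem 3(b).* In each block let $L=\lfloor N^{1/3}\rfloor\ge2$. Agent 2 has a scalar state $\xi$ and input $u$. Agent 3 has only a scalar input $u'$. The state constraints are $\xi\in[0,1/L]$ for $S-L<t\le S$, $\xi\in[0,(2L)^{-1/2}]$ for $t=S+1$, and $\xi=0$ otherwise.

For $S-L\le t<S$, let $\xi_+=\xi+u$ and impose $u'=u$. Impose also $|w|\le L^{-1/2}$, which the plans of Lemma 5 satisfy. The costs are

$$\ell^2_t=\tfrac12\xi^2+\tfrac{3L}4u^2+L\xi u'-\sqrt L\,wu,\qquad\ell^3_t=\tfrac{3L}4u'^2-L\xi u'.$$

At all other times the costs are $\frac12(\xi^2+u^2)$ and $\frac12u'^2+u'$. At $t=S$, let $\xi_+=u$ and impose $u,u'\ge0$ and $\xi=\sqrt{2/L}\,u+u'$. At the remaining times let $u=u'=0$ and $\xi_+=0$.

Again $z^*=0$ satisfies (3). The terms $\pm L\xi u'$ cancel in the monotonicity inequality, and $\sqrt L\,|\Delta w\,\Delta u|\le\frac12\Delta w^2+\frac L2\Delta u^2$. Thus $\mu=1/2$ is admissible. The pseudo-gradient is bounded because $L|\xi|$, $L|u|$ and $\sqrt L|w|$ are at most $1$ on $[S-L,S)$. Every feasible $\xi$ can be steered to $0$ in one step and reached from $0$ in at most two, with all variables bounded by $|\xi|$. So Assumptions 2 and 3 hold with $\tau=3$ and linear $\gamma$.

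Consider the plan at a time $t\in[S-L,S]$. Its horizon contains $S+1$. Take the candidate with $u'_S=0$ that solves, for $t\le k<S$,

$$\lambda_k=\xi_k+Lu_k+\lambda_{k+1},\qquad3Lu_k-L\xi_k-\sqrt L\,w_k+\lambda_{k+1}=0,\qquad\lambda_S=(L+1)\xi_S.$$

Summation by parts shows that agents 2 and 3 contribute $(1-L\xi_S)\tilde u'_S$ to (2), where $\tilde u'_S\ge0$ belongs to the test trajectory. The candidate is therefore the v-GNE, provided that it is feasible.

Substitute $\lambda_k=(L+m_k)\xi_k+\sqrt L\,\tilde w_k$, with $m_S=1$ and $\tilde w_S=0$. With $\theta_k=2L/(4L+m_{k+1})$, the equations are solved by

$$m_k=1+\theta_km_{k+1},\qquad\tilde w_k=(1-\theta_k)w_k+\theta_k\tilde w_{k+1},\qquad\xi_{k+1}=\frac{4L\xi_k+\sqrt L\,(w_k-\tilde w_{k+1})}{4L+m_{k+1}}.$$

Backward induction gives $1\le m_k\le2$, $\frac25\le\theta_k\le\frac12$ and $0\le\tilde w_k\le w_k$. Every step before $S$, planned or applied, thus keeps $\xi\ge0$ and raises it by at most $\bar w/(4\sqrt L)$. Hence $\xi_k\le\sqrt L\,\bar w/4\le1/(8L)$ for $k\le S$, which proves feasibility.

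For $t<S$, Lemma 5.2 gives $w_t-\tilde w_{t+1}\ge\bar w/5$. The closed loop therefore satisfies

$$\xi_{t+1}\ge\Big(1+\frac1{2L}\Big)^{-1}\xi_t+\frac{\bar w}{25\sqrt L},\qquad S-L\le t<S.$$

It follows that $\xi_S\ge\sqrt L\,\bar w/50$. Finally $\xi_{S+1}=\sqrt{L/2}\,\xi_S\ge cN^{-1/6}$. ∎

### 5.3 Games with bounded data

Large coefficients can be replaced by many agents. We use the classical factorization of a Toeplitz symbol with a jump (see Böttcher & Silbermann, 2006).

*Proof of Theorem 3(c).* Fix $\sigma\in(0,\frac12)$ with $1/(4+4\sigma)\le\alpha$. Constants in this proof depend only on $\sigma$. Write $(1-\mathsf z)^\sigma=\sum_l\pi_l\mathsf z^l$, so that $\pi_0=1$, $\pi_l<0$ for $l\ge1$, and $\sum_l\pi_l=0$.

Let $K=\lfloor c_0N^{1/(2+2\sigma)}\rfloor$, with $c_0\in(0,1)$ chosen below. Let $P$ be the lower triangular $K\times K$ matrix with entries $\pi_{i-j}$, and put $H=P^{-\top}P$. For $U=Py$, let $\hat y$ be the trigonometric polynomial with coefficients $y$. Since $|\arg(1-e^{\mathrm i\phi})|\le\pi/2$, Parseval's identity gives

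$$\langle HU,U\rangle=\langle P^2y,y\rangle\ge\frac{\cos\pi\sigma}{2\pi}\int_0^{2\pi}|1-e^{\mathrm i\phi}|^{2\sigma}|\hat y|^2\,d\phi\ge\cos(\pi\sigma)\|U\|^2.$$

Reversing the order of the coordinates turns $H$ into $H^{-1}$, so $\|H\|=\|H^{-1}\|\le1/\cos\pi\sigma$. Put

$$\kappa=\frac4{\cos\pi\sigma},\qquad W=\kappa H-\operatorname{diag}\Big(3+\frac{K-i+1}K\Big)_{i=1}^K.$$

Then $\|W\|\le C$, and the symmetric part of $W$ is positive semidefinite.

Use only the blocks with the given $N$. Add $K$ agents with scalar states $\xi^i$ and inputs $u^i,\hat e^i$, and one agent with an input $r$. Impose $\|\xi\|,\|u\|\le1$ and $\|\hat e\|\le r\le2$, and require $\xi=0$ unless $S-K<t\le S+1$. Each new agent pays half the squared norm of its own variables, and the last one also pays $r$. The remaining data are as follows.

- At $t_i=S-K+i-1$, $1\le i\le K$, only the entry $u^i$ of $u$ may be nonzero, and $\xi_+=\xi+u/\sqrt K+\hat e$. The owner of $u^i$ also pays $-wu^i$.
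- At $S$, we impose $\xi+\hat e=u/\sqrt K$ and let $\xi_+=u$. The owner of $u^i$ also pays $\frac12W_{ii}(u^i)^2+\sum_{j\ne i}W_{ij}u^iu^j$.
- At all other times, the new inputs vanish and $\xi_+=0$.

Then $z^*=0$ satisfies (3), $\mu=1/2$ is admissible, and the system matrices, $G$ and the Lipschitz constants are bounded independently of $N$. Using $\hat e$, and also $u$ at time $S$, gives Assumptions 2 and 3 with $\tau=\nu=1$ and a fixed linear $\gamma$.

For the plan at $t_i$, where $t_{K+1}:=S$, take a candidate with $\hat e=0$ and $r=0$. Write $U_j=u^j_{t_j}$, so that the entries with $j<i$ have already been applied. Then $u_S=\xi_{S+1}=U$, and the coefficient of $U_j$ in (2) is $\kappa(HU)_j-w_{t_j}$. Since $P^{-\top}$ is upper triangular, these coefficients vanish for all $j\ge i$ exactly when

$$\kappa(PU)_j=\sum_{l=0}^{K-j}\pi_lw_{t_j+l}\qquad(j\ge i).$$

By Lemma 5, the right-hand side lies in $[0,\bar w]$. For $j=i\le K-2$ it is at least $|\pi_2|\bar w/2$. The entries $(PU)_j$ with $j<i$ were fixed in the same way by earlier plans.

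The matrix $P^{-1}$ has nonnegative entries. Its $j$-th row sum is the coefficient of $\mathsf z^{j-1}$ in $(1-\mathsf z)^{-1-\sigma}$, which lies between two positive multiples of $j^\sigma$. Hence every candidate has $\|U\|\le C\bar wK^{\sigma+1/2}$, and the applied vector has $\|U\|\ge c\bar wK^{\sigma+1/2}$.

The coefficient of each $\hat e_k$ in (2) has norm at most $\sqrt K(3+\|W\|)\|U\|\le Cc_0^{1+\sigma}$. For small $c_0$ this is below $1$, the price of $r$, and the candidates are feasible. They are therefore the v-GNEs. We conclude that, for large $N$,

$$\|\xi_{S+1}\|\ge c\bar wK^{\sigma+1/2}\ge c'N^{-1/(4+4\sigma)}\ge c'N^{-\alpha}.\qquad∎$$

## 6 Conclusion

For time-varying games with a bounded, strongly monotone stage pseudo-gradient, local controllability and reachability suffice for strict dissipativity and for practical asymptotic stability of the RHG. With a linear controllability modulus, accuracy $\epsilon$ requires a horizon of order $\epsilon^{-6}$ in the worst case, and of order $\epsilon^{-4}$ for potential games.

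One intermediate class remains open. For non-potential games of fixed dimension with a uniformly Lipschitz pseudo-gradient and a linear modulus, our results place the optimal exponent between $1/6$ and $1/4$ but do not determine it.

## Appendix A. Proof of Lemma 2

For integers $m\ge\tau$ and $l\ge l_0:=\max\{1,\bar E/\delta^2\}$ we claim that

$$E(m+l+\tau)\le2\varphi\big(\sqrt{E(m)/l}\big)+\zeta.\tag{15}$$

We may assume that the sum on the left is nonempty. Choose $i\in[s+m,s+m+l)$ and $j\in[T-m-l,T-m)$ with $e_i^2,e_j^2\le E(m)/l\le\delta^2$. Then $j-i\ge2\tau$, and $[i,j)$ contains the range of that sum. So (6) gives (15).

Part 1 follows by taking $m=\tau$, using $E(\tau)\le\bar E$ and letting $l$ grow. For part 3, fix $l\ge\max\{l_0,4c\}$, so that $E(m+l+\tau)\le E(m)/2$.

For part 2, fix an integer $m_0\ge\max\{2\tau,\tau+l_0\}$. For $m\ge m_0$ take $l=m-\tau\ge m/2$. Then

$$E(2m)\le2c\sqrt{2E(m)/m}+\zeta\le\tfrac14E(m)+\frac{8c^2}m+\zeta.$$

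With $A=\max\{32c^2,m_0\bar E\}$, induction gives $E(m)\le A/m+2\zeta$ for $m=m_0,2m_0,4m_0,\dots$. The other values of $m$ follow because $E$ is nonincreasing and bounded by $\bar E$. ∎

## Appendix B. Proof of Lemma 5

Let $T=t+N$. First minimize the cost over $b_k\in\mathbb R$ and over $a_k\ge0$ with $k-t$ odd, setting all other inputs to zero and ignoring the other constraints. We show that the unique minimizer solves the full problem. Put

$$\lambda_k=\sum_{j=k}^{T-1}w_j,\qquad Q_k=\sum_{j=t}^{k-1}a_j,\qquad\theta_k=1-\eta\sum_{j=k+1}^{T-1}Q_j\le1.$$

We have $q_k=-(-1)^T\eta Q_k$. The derivative of the cost with respect to any $a_k$ is therefore

$$m_k=a_k+1-\lambda_{k+1}+(-1)^{k-t}\eta\theta_k.$$

For odd $k-t$ we have $m_k\ge0$, with equality if $a_k>0$. In particular, $a_k>0$ implies $\lambda_{k+1}\ge1-\eta$. Stationarity in $b_k$ gives

$$\kappa_kb_k=\sqrt\eta\,\chi_k\lambda_{k+1},\tag{16}$$

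where $\kappa_k\in[1,7/3]$ accounts for the cost of $b_k$ and of the state $o$.

*The stock is nonnegative and nonincreasing.* Suppose that $\lambda$ has a negative minimum on $[t,T]$, and let $k+1$ be the last index that attains it. This index is neither $T$ nor $t$, since $\lambda_T=0$ and $\lambda_t=\bar w+\lambda_{t+1}$. Hence $w_k-w_{k+1}=\lambda_k-2\lambda_{k+1}+\lambda_{k+2}>0$. But $\lambda_{k+1}<0$ forces $a_k=0$ and $b_k\le0$, a contradiction.

So $\lambda\ge0$ and $b\ge0$, and $w$ is nonincreasing, with $w_T=w_{T-1}=\lambda_{T-1}\ge0$. It follows that $Q_k\le\bar w$, $\theta_k\in[\frac12,1]$ and $b_k\le\sqrt\eta/2$. All box constraints hold.

*The omitted inputs are optimal at zero.* For even $k-t$ with $k\le T-2$,

$$m_k-m_{k+1}=\eta(\theta_k+\theta_{k+1})-a_{k+1}-w_{k+1}\ge\eta-2\bar w=0.$$

Also $m_{T-1}\ge1-\eta>0$. Thus $m_k\ge0$ for every $k$.

From $m_{t+1}\ge0$ we obtain $\lambda_{t+2}\le1+\bar w$, and so $\lambda_k\le2$ for $k>t$. Apart from the price $3$, the derivatives with respect to the components of $e^\pm_k$ are $\pm\lambda_{k+1}$, $\pm\theta_k$ and $\pm\sum_{j=k+1}^{T-1}2^{k+1-j}o_j$. Each has modulus at most $2$. The first-order conditions of the full convex problem therefore hold, and $a_t=0$.

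*Part 1.* Let $t=S$ and suppose that $b_S<\sqrt\eta/4$. If some $a_k>0$, then $\lambda_{S+1}\ge1-\eta\ge4/5$. Otherwise $w_k>\eta/4$ throughout, and $\lambda_{S+1}>(N-1)\eta/4>1$. In both cases (16) gives $b_S\ge\frac{12}{35}\sqrt\eta$, a contradiction.

*Part 2.* Let $\chi\equiv0$ and suppose that $a:=a_{t+1}<\bar w/2$. If no later $a_j$ is positive, then $\lambda_{t+2}>(N-2)\eta/4>1+\bar w$ for $N\ge25$, which contradicts the bound above. Otherwise let $j\ge t+3$ be the first later index with $a_j>0$. Then

$$0\le m_{t+1}-m_j=a-a_j-(j-t-1)\big(\bar w-(1+\eta^2)a\big)<\frac{\bar w}2-2\cdot\frac{\bar w}4=0,$$

again a contradiction. Hence $w_{t+2}=\bar w-a\le\bar w/2$. ∎
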